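# Nonparametric Teaching with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often multiple kernel learners should communicate while they are taught greedily. A communication replaces each learnt function by the best linear combination of all of them, so it never increases any error at that moment. We show that it can nevertheless slow teaching permanently. Suppose the learners communicate in $\lfloor t^\theta\rfloor$ of the first $t$ rounds. We construct a class with orthonormal targets whose error is of order $t^{-\theta/2}$, although the same class converges geometrically without communication. The slowest exponent that such schedules can produce for $d$ learners with orthonormal targets is $\Theta(1/\log d)$. In contrast, a single learner with unit step has worst-case exponent $\max\{\alpha,\theta/2\}$, where $\alpha=0.182\ldots$ is the exponent of matching pursuit. Lastly, for unit step, $T$ rounds with $c$ optimally placed communications give the worst-case error $T^{-\alpha+o(1)}c^{-(1/2-\alpha)}$ for every class size.

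## 1 Introduction

Iterative machine teaching [1] considers a teacher who picks examples round by round to lead a learner to a target model. Nonparametric teaching [2] takes the target from a reproducing kernel Hilbert space (RKHS). Its main algorithm, greedy functional teaching (GFT), presents the example on which the learner is most wrong.

Zhang et al. [3] extend this setting to multi-learner nonparametric teaching (MINT). In vanilla MINT the learners work independently. In communicated MINT they also combine their functions through a least-squares matrix. That work argues that one communication does not increase the loss, and that the matrix may be taken to be the identity near the target. It concludes that the matrix needs to be computed only at the beginning [3, Section 4.3].

However, these observations concern one round at a time, and many matrices close to the identity can have a large cumulative effect. Computing one also requires inner products between whole functions, whereas an example is a single point. It is therefore natural to ask: *how does the convergence rate depend on the number and the timing of the communications?* Our contributions are as follows.

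- We show that communication can turn geometric convergence into an arbitrarily slow power law. The construction has orthonormal targets, does not rely on tie-breaking, and works for every learning rate in $(0,1]$.
- We determine how much harm is possible. For $d$ learners with orthonormal targets, the slowest exponent over all power-law schedules is $\Theta(1/\log d)$.
- For unit step, we find the sharp exponent of a single learner under every power-law schedule. We also find the sharp trade-off between rounds and communications for every class size.

The table lists the worst-case exponents for unit step. An entry $\omega$ stands for the error $t^{-\omega+o(1)}$.

| Communication | One learner | Large class |
|---|---|---|
| None (known [6, 7]) | $\alpha$ | $\alpha$ |
| $t^\theta$ of the first $t$ rounds, for every $t$ | $\max\{\alpha,\theta/2\}$ | $\theta/2$ |
| $T^\theta$ rounds, best placement for horizon $T$ | $\alpha+\theta(\frac12-\alpha)$ | $\alpha+\theta(\frac12-\alpha)$ |

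## 2 Related Works

**Machine teaching and communication.** Classroom teaching [11] treats several parametric learners who share examples but do not combine their models. The convergence rates in [3] concern vanilla MINT, and its guarantees for communicated MINT compare consecutive iterates. Intermittent communication is a standard topic in distributed optimization [12], where the agents average models of a common objective. In networked information aggregation [13, 14], agents regress on their predecessors' predictions and on fixed local features. Here the targets differ, and the examples are selected greedily.

**Greedy approximation.** With the square loss, GFT is matching pursuit. DeVore and Temlyakov [4] proved the rate $t^{-1/6}$ for it. Konyagin and Temlyakov [5] and Sil'nichenko [6] improved the exponent, and Klusowski and Siegel [7] showed that Sil'nichenko's exponent $\alpha$ is sharp. Petrova [8] showed that rescaling after every step gives $t^{-1/2}$. For one learner, communication is exactly this rescaling, so these results are the two endpoints of our Theorem 7. Temlyakov [9] bounds the error by a product of two norms with exponent $1/6$, and [10] extends this to weakness sequences. We need such a bound for every exponent below $\alpha$, in the presence of rescalings. We are not aware of earlier sharp rates for intermittent rescaling, or for mixing between different greedy runs.

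## 3 Background

**Notation.** Let $\mathcal H$ be the RKHS of a kernel $K$ on a set $\mathcal X$, with $K(x,x)\le1$ and norm $\|\cdot\|$. Put $\|f\|_\infty=\sup_x|f(x)|$. The variation norm $\|f\|_1$ is the least $B$ such that $f$ lies in the closed convex hull of $\{\pm BK_x\}$. Then
$$\|f\|_\infty\le\|f\|\le\|f\|_1,\qquad|\langle f,g\rangle|\le\|f\|_\infty\|g\|_1 .$$
Tuples $\boldsymbol f=(f_1,\dots,f_d)^T\in\mathcal H^d$ carry the inner product $\sum_i\langle f_i,g_i\rangle$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

**Matching pursuit.** Given a symmetric set $\mathcal D$ of unit vectors in a Hilbert space, matching pursuit iterates $h_{t+1}=h_t-\langle h_t,g_t\rangle g_t$, where $g_t\in\mathcal D$ maximizes $\langle h_t,g\rangle$. Let $\gamma\approx1.152$ be the root greater than one of
$$(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,\qquad\text{and put}\quad\alpha=\frac{\gamma}{2(2+\gamma)}.\tag{1}$$
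We use two published results, in which $\|\cdot\|_1$ refers to $\mathcal D$.

- **(F1)** [6] Always $\|h_t\|\le C\|h_0\|_1t^{-\alpha}$.
- **(F2)** [7, Theorem 1] For each $\varepsilon>0$ there are $\mathcal D$ and $h_0$ with $\|h_0\|_1=1$ such that $\|h_t\|\ge\kappa t^{-\alpha-\varepsilon}$ for all $t\ge1$.

## 4 MINT with intermittent communication

We first define communication schedules and bound the effect of one communication. Next, we treat a single learner and then a class. Lastly, we optimize the schedule under a budget. All proofs are in the Appendix.

### 4.1 Teaching settings

**Definition 1 (Schedule).** A schedule is a set $S=\{s_1<s_2<\cdots\}\subseteq\{0,1,\dots\}$, with counting function $c(t)=|S\cap[0,t)|$. For $0<\theta\le1$, $S_\theta$ is the schedule with $c(t)=\lfloor t^\theta\rfloor$.

The learners use the loss $\frac12(f(x)-y)^2$ and a learning rate $\eta\in(0,1]$. In round $t$ they form $\bar{\boldsymbol f}^t=A_t\boldsymbol f^t$, where
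$$A_t\in\arg\min_{A\in\mathbb R^{d\times d}}\|A\boldsymbol f^t-\boldsymbol f^*\|\quad\text{if }t\in S,\qquad A_t=I\quad\text{otherwise}.$$
Thus a communication projects each target onto the span of the current functions. Write $\boldsymbol r^t=\boldsymbol f^*-\boldsymbol f^t$ and $\bar{\boldsymbol r}^t=\boldsymbol f^*-\bar{\boldsymbol f}^t$. GFT then performs
$$f_i^{t+1}=\bar f_i^t+\eta\,\bar r_i^t(x_i^t)K_{x_i^t},\qquad x_i^t\in\arg\max_x|\bar r_i^t(x)|.$$
With $\varrho_t^2=\sum_i\|\bar r_i^t\|_\infty^2$, this step lowers the squared error by at least $\eta\varrho_t^2$.

We have fixed two conventions. The matrix is unconstrained, as in the formula, pseudo code and examples of [3], although its text also mentions unit row sums. The example is selected for the function that is actually updated, that is, after mixing; the pseudo code of [3] selects it before mixing.

**Assumption 2.** The targets are linearly independent, $\|f_i^*\|_1\le B$, $\|f_i^0\|_1<\infty$, and the greedy maxima are attained. A kernel, targets and initial functions with these properties form an *instance*.

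The first bound is Petrova's argument [8], applied at the communication rounds.

**Lemma 3 (Counting bound).** For every schedule, $\|\bar r_i^{s_n}\|^2\le B^2/(\eta n)$. Hence $\|r_i^t\|^2\le B^2/(\eta c(t))$.

This bound gives no credit to the rounds between communications. Progress in those rounds depends on the variation norm, which mixing may increase. We measure it by
$$N(\boldsymbol f)=\sup\{\|v^T\boldsymbol f\|_1:\ v\in\mathbb R^d,\ \|v^T\boldsymbol f^*\|=1\}.$$
Put $s_0=0$, $L_n=s_n-s_{n-1}$, $E_n=\|\bar{\boldsymbol r}^{s_n}\|^2$ and $\Delta_n=E_{n-1}-E_n$. When $L_n\ge1$, put $\xi_n=\sqrt{\Delta_n/\ln(1+L_n)}$.

**Lemma 4 (Spaced communication).** There is $C$, depending only on $\eta$ and the instance, such that:

(a) $\max_i\|r_i^{s_n}\|_\infty\le C\xi_n$;

(b) $N(\bar{\boldsymbol f}^{s_n})\le e^{C\xi_n}N(\boldsymbol f^{s_n})$ whenever $C\xi_n\le1$;

(c) $\sum_{m<n\le2m}\xi_n\le C/\sqrt{\ln(1+\min_{m<n\le2m}L_n)}$ for $m\ge1$.

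In particular, if the gaps tend to infinity, the communications up to round $t$ together inflate $N$ by a factor of only $t^{o(1)}$.

### 4.2 Single-learner teaching

For $d=1$ the matrices $A_t$ are numbers. The next lemma adapts the two-time inequality of [5, 6] so that no loss accumulates over the rescalings that shrink the function.

**Lemma 5 (Two-norm bound).** Let $d=1$, $\eta=1$, $\frac16<\alpha'<\alpha$ and $m<t$. Suppose $A_j>0$ for $m<j<t$, and put $P=\prod_{m<j<t}\max\{1,A_j\}$. Then
$$\|r^t\|\le C_{\alpha'}P^2\,\|\bar r^m\|^{1-2\alpha'}\big(B+\|\bar f^m\|_1\big)^{2\alpha'}(t-m)^{-\alpha'}.$$

The corresponding lower bound holds for every class size.

**Proposition 6 (Lower bound for all schedules).** Let $\eta=1$. For every $d$ and $\varepsilon>0$ there are an instance with orthonormal targets and $\kappa>0$ such that every schedule has a run with
$$\|r_i^t\|\ge\kappa\,t^{-\alpha-\varepsilon}\Big(1+\sum_{s\in S,\ s<t}(1+s)^{-2\alpha}\Big)^{-1/2}\qquad\text{for all }i\text{ and }t\ge1.$$

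The instance does not depend on $S$, so the bound also covers schedules chosen adaptively. A communication in round $s$ enters with weight $(1+s)^{-2\alpha}$. Early communications thus count more, as [3] suggests, but the weights are not summable.

**Theorem 7 (Convergence for one learner).** Let $d=1$, $\eta=1$ and $S=S_\theta$. Every run satisfies
$$\|r^t\|\le t^{-\max\{\alpha,\theta/2\}+o(1)},$$
and no larger exponent holds for all instances.

There is a threshold at $\theta=2\alpha=0.365\ldots$ Below it, rescaling neither improves nor worsens the worst-case exponent.

### 4.3 Multi-learner teaching

A class behaves differently. An error acquired from classmates can be spread over their examples so thinly that no single example reveals much of it. The following lemma uses this to reduce a class to one recursion.

**Lemma 8 (Reduction).** Let $J$ and $U$ be self-adjoint operators on a Hilbert space $V$. Suppose that $J^2=I$, that $U$ is injective with $0\preceq U\preceq I$, and that $JUJ\preceq DU$ for some $D\ge1$. Let $e$ be a unit vector with $Ue=e$ and $e\perp Je$, and let $r^0\in U^{1/2}V$. Define
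$$r^{t+1}=(I-\eta U)\bar r^t.$$
Here $\bar r^t=r^t$ for $t\notin S$. For $t\in S$, $\bar r^t$ is the component of $e$ orthogonal to $e-r^t$ and $J(e-r^t)$.

For every power of two $d>2D$ there is an instance, independent of $S$, with $d$ learners, orthonormal targets and $B=1$. Its greedy updates are unique, and $\|r_i^t\|=\|r^t\|$ for all $i$ and $t$.

**Theorem 9 (Communication can slow teaching).** For every $\eta\in(0,1]$ there are $C,\kappa>0$ with the following property. For every $\theta\in(0,1]$ there is an instance with $d\le C^{1/\theta}$ learners, orthonormal targets, $B=1$ and unique greedy updates, such that:

(a) without communication, all errors decay geometrically;

(b) under $S_\theta$, $\ \|r_i^t\|\ge\kappa\,t^{-\theta/2}$ for all $i$ and $t\ge1$.

So Lemma 3 is sharp up to a constant depending only on $\eta$, however many examples are shown between communications. For $\eta=1$ and $\theta<2\alpha$, this class is slower than *every* class that does not communicate.

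Intuitively, the space is divided into levels that take longer and longer to teach. The initial error lies in the first level, and examples alone never move it. Each communication lowers the error but passes a small part of it to the next level. By the time one level has been taught, enough error has reached the next for the process to repeat.

The construction needs a large class, and the next theorem shows that this is unavoidable.

**Theorem 10 (Convergence for a class of size $d$).** If the targets are orthonormal, then for all $\eta,\theta\in(0,1]$ every run under $S_\theta$ satisfies
$$\|\boldsymbol r^t\|=O\big(t^{-1/(1080\ln(16d))}\big).$$

Take $\theta=\ln C/\ln d$ in Theorem 9. Together, the two theorems show that the exponent guaranteed for all $S_\theta$ and all classes of at most $d$ learners with orthonormal targets is $\Theta(1/\log d)$.

### 4.4 Teaching under a communication budget

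When the horizon is known, the slow-down can be avoided. The communications should come early and slightly apart, and should then stop.

**Theorem 11 (Optimal trade-off).** Let $\eta=1$ and $1\le c\le T$. Put $L=\lceil\ln T\rceil$, $c'=\min\{c,\lfloor T/(2L)\rfloor\}$ and $S=\{L,2L,\dots,c'L\}$. For every instance, as $T\to\infty$ and uniformly in $c$,
$$\|\boldsymbol r^T\|\le T^{-\alpha+o(1)}\,c^{-(1/2-\alpha)}.$$
Conversely, for every $d$ and $\varepsilon>0$ there is an instance on which every schedule with at most $c$ communications has a run with $\|\boldsymbol r^T\|\ge\kappa\,T^{-\alpha-\varepsilon}c^{-(1/2-\alpha)}$.

In particular, guaranteeing the rate $T^{-1/2+o(1)}$ requires $T^{1-o(1)}$ communications. A short initial phase is not enough.

## 5 Concluding Remarks and Future Work

In this paper, we have determined how the schedule of communication affects the worst-case rate of greedy teaching. For unit step, $T^\theta$ communications give the exponent $\alpha+\theta(\frac12-\alpha)$ when they are placed early. The same number can give a large class only $\theta/2$ when they are spread over the whole run.

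These are worst-case results, and the lower bounds use specially constructed kernels and nonzero initial functions. It would be interesting to know whether the slow-down occurs for Gaussian or Matérn kernels. Theorems 7 and 11 are proved only for unit step. Their analogues for smaller steps, and for matrices other than the least-squares one, are not settled here.

## Appendix: Detailed Proofs

**Proof of Lemma 3.** Let $a=\|\bar r_i^{s_n}\|^2$, which is at most $B^2$. Since $\bar r_i^{s_n}\perp\bar f_i^{s_n}$, we have $a=\langle\bar r_i^{s_n},f_i^*\rangle\le B\|\bar r_i^{s_n}\|_\infty$. The next step lowers $a$ by at least $\eta a^2/B^2$, so it raises $1/a$ by at least $\eta/B^2$. No operation increases a learner's error, and the claim follows by induction. ∎

**Proof of Lemma 4.** (a) Fix a learner and put $L=L_n$. Denote its residuals from $\bar r_i^{s_{n-1}}$ to $r_i^{s_n}$ by $h_0,\dots,h_L$, and put $\rho_j=\|h_j\|_\infty$ for $j<L$. Add one virtual gradient step at an arbitrary point $x$, with $\rho_L=|h_L(x)|$ and result $h_{L+1}$. For $j=L-k$ with $1\le k\le L$,
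$$\eta\sum_{l=j}^L\rho_l^2\le\|h_j\|^2-\|h_{L+1}\|^2\le2\langle h_j,h_j-h_{L+1}\rangle\le2\eta\rho_j\sum_{l=j}^L\rho_l .$$
Hence $\sum_{l=j}^L(\rho_l-\rho_j)^2\le(k+1)\rho_j^2$, which gives $\rho_L\le3\sqrt k\,\rho_j$. Therefore
$$\Delta_n\ge\eta\sum_{j<L}\rho_j^2\ge\frac\eta9\,\rho_L^2\ln(1+L).$$
Taking the supremum over $x$ proves (a).

(b) Omit the index $s_n$. Let $\|v^T\boldsymbol f^*\|=1$ and write $v^T\bar{\boldsymbol f}=w^T\boldsymbol f$. This function is a projection of $v^T\boldsymbol f^*$, so its norm is at most one. By (a) and linear independence,
$$\|w^T\boldsymbol f^*\|^2=\langle w^T\boldsymbol f,w^T\boldsymbol f^*\rangle+\langle w^T\boldsymbol r,w^T\boldsymbol f^*\rangle\le\|w^T\boldsymbol f^*\|+C'\xi_n\|w^T\boldsymbol f^*\|^2 .$$
Thus $\|w^T\boldsymbol f^*\|\le e^{2C'\xi_n}$ when $2C'\xi_n\le1$. Now use $\|w^T\boldsymbol f\|_1\le\|w^T\boldsymbol f^*\|N(\boldsymbol f)$.

(c) By Cauchy–Schwarz and Lemma 3, $\sum_{m<n\le2m}\sqrt{\Delta_n}\le\sqrt{mE_m}\le C$. ∎

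**Proof of Lemma 5.** Write $\alpha'=\beta/(2(2+\beta))$ with $1<\beta<\gamma$, and let $q=(1+\gamma)^{1/(2+\gamma)}$. Equation (1) reads $\gamma(q-1+q^{-\gamma-1})=1$, and $\gamma\ln q\approx0.28<\frac13$. The function $y\mapsto y(q-1+q^{-y-1})$ is therefore increasing on $[1,\gamma]$. So we can fix $\delta\in(0,1)$ with
$$\beta q'+\beta(1+\delta)q^{-\beta-1}\le1,\qquad q'=q-1+\delta q.\tag{2}$$

We may assume $t\notin S$ and $r^t\ne0$. For $m\le j\le t$ put $a_j=\|\bar r^j\|^2$ and $\rho_j=\|\bar r^j\|_\infty>0$. Define
$$b_m=B/\delta+\|\bar f^m\|_1,\qquad b_{j+1}=\max\{B/\delta,\ A_{j+1}(b_j+\rho_j)\},$$
so that $\|\bar f^j\|_1\le b_j$. We claim that
$$a_nb_n^\beta\le Q:=\tfrac32P^4a_mb_m^\beta\qquad(m\le n\le t).\tag{3}$$
If $b_j=B/\delta$, then $a_jb_j^\beta\le a_mb_m^\beta$. Restarting at the last such index, we may assume for the proof of (3) that $b_{j+1}=A_{j+1}(b_j+\rho_j)$ for $m\le j<n$.

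*A two-time inequality.* Put $\Pi_j=A_{m+1}\cdots A_j$, $h_j=\bar r^j/\Pi_j$ and $x_j=b_j/\Pi_j$. Then $x_{j+1}-x_j=\|h_j\|_\infty$ and $B/\Pi_j\le\delta x_j$. For $j\le k$ it follows that
$$\|h_j\|_1\le(1+\delta)x_j,\qquad\|h_j-h_k\|_1\le x_k-x_j+\delta x_k.$$
Splitting $\|h_j\|^2=\langle h_j,h_j-h_k\rangle+\langle h_j,h_k\rangle$ gives
$$\|h_j\|^2\le\|h_j\|_\infty(x_k-x_j+\delta x_k)+(1+\delta)x_j\|h_k\|_\infty.\tag{4}$$
On $[x_j,x_{j+1})$ define
$$\rho(x)=\|h_j\|_\infty,\qquad a(x)=\|h_j\|^2-\rho(x)(x-x_j)\ge0,\qquad\ell(x)=\big(a(x)-q'x\rho(x)\big)_+ .$$
Set $a(x_n)=\|h_n\|^2$, and $\ell=0$ below $x_m$. By (4), $\ell(x)\le(1+\delta)x\rho(qx)$ whenever $x_m\le qx<x_n$.

*A potential with memory.* Let $X(x)=a(x)x^\beta$, let $X^*$ be its running supremum from $x_m$, and let
$$M(x)=\beta\int_{x/q}^x\ell(y)y^{\beta-1}\,dy.$$
Since $\ell\le a$, we have $0\le M\le\beta\ln q\cdot X^*\le X^*/3$. By (2), almost everywhere
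$$X'\le\beta\ell x^{\beta-1}-(1-\beta q')\rho x^\beta\le\beta\ell x^{\beta-1}-\beta(1+\delta)q^{-\beta-1}\rho x^\beta\le M'.$$
Let $Y(x)$ be $X(x_m)$ plus the upward jumps of $X$ in $(x_m,x]$. Integrating gives $X\le Y+X^*/3$, so $X^*\le\frac32Y$.

Since $a_j\le a_{j-1}-\rho_{j-1}^2$, we have $X(x_j)\le A_j^{-2}X(x_j-)$. At $x_j$, therefore, $Y$ grows by a factor of at most
$$1+\tfrac32(A_j^{-2}-1)_+\le\max\{1,A_j^{-3}\}.$$
Finally, $a_nb_n^\beta=\Pi_n^{2+\beta}X(x_n)$ and $3<2+\beta<4$. This proves (3).

*The rate.* We have $a_j\le\rho_j(B+b_j)\le2\rho_jb_j$. With $p=1+2/\beta$, (3) gives $a_{j+1}\le a_j\big(1-a_j^p/(4Q^{2/\beta})\big)$. Hence $a_{j+1}^{-p}\ge a_j^{-p}+1/(4Q^{2/\beta})$. Summing yields $a_t^p\le4Q^{2/\beta}/(t-m)$, which implies the lemma. ∎

**Proof of Proposition 6.** Take $\mathcal D$, $h_t$ and $g_t$ from (F2), and a unit vector $e\perp\mathcal D$. Use the linear kernel on
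$$\mathcal X=\{e\cos\phi+g\sin\phi:\ g\in\mathcal D,\ \phi\in\mathbb R\},$$
with $f^*=e$ and $f^0=e-h_0$.

We show by induction that $r^t=\lambda_th_t$ with $0<\lambda_t\le1$. A communication multiplies $f^t$ by $A_t=(1+\lambda_t^2\|h_t\|^2)^{-1}$. With or without it, $\bar r^t=(1-A_t)e+A_t\lambda_th_t$. A greedy maximizer is the normalized projection of $\bar r^t$ onto $\operatorname{span}(e,g_t)$. The step subtracts this projection and leaves $A_t\lambda_th_{t+1}$.

Thus $\lambda_{t+1}=\lambda_t$ for $t\notin S$, and $\lambda_{t+1}^{-2}\le\lambda_t^{-2}+3\|h_t\|^2$ for $t\in S$. Applying (F1) to these increments and (F2) to $\|h_t\|$ proves the case $d=1$. For general $d$, take $d$ orthogonal copies. The learners stay mutually orthogonal, so each follows the run above. ∎

**Proof of Theorem 7.** Lemma 3 gives the exponent $\theta/2$, which is the whole upper bound for $\theta=1$. For $\theta<1$ we have $L_n\to\infty$ and $r^t\to0$, so $A_t\to1$. Fix a large $m$. By Lemma 4(b,c), the product $P$ in Lemma 5 is $t^{o(1)}$. That lemma gives every exponent $\alpha'<\alpha$.

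For the lower bound, $1+s_n=\lceil n^{1/\theta}\rceil$. For $t\ge2$, the sum in Proposition 6 is at most $\sum_{n\le t^\theta}n^{-2\alpha/\theta}\le C\max\{1,t^{\theta-2\alpha}\}\ln t$. ∎

**Proof of Lemma 8.** Let $O$ be an orthogonal matrix of order $d/2$ with entries $\pm\sqrt{2/d}$, that is, a normalized Hadamard matrix. Put $H=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}$. Then $H$ is symmetric, $H^2=I$, and its diagonal vanishes. With the standard basis $\mathbf u_i$ of $\mathbb R^d$, define
$$\iota_i:V\to\mathbb R^d\otimes V,\qquad\iota_iv=2^{-1/2}(I+H\otimes J)(\mathbf u_i\otimes v).$$
Since $(H\otimes J)^2=I$,
$$\iota_i^*\iota_j=\delta_{ij}I+H_{ij}J,\qquad\sum_jH_{ij}\iota_j=\iota_iJ.\tag{5}$$
Use the linear kernel on $\mathcal X=\bigcup_j\mathcal X_j$, where $\mathcal X_j=\{\iota_jU^{1/2}w:\|w\|\le1\}$. Put $f_i^*=\iota_ie$ and $f_i^0=\iota_i(e-r^0)$. The targets are orthonormal and lie in $\mathcal X$, and the initial functions have finite variation norm.

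Suppose $f_i=\iota_if$ for all $i$, and let $\bar f$ be the projection of $e$ onto $\operatorname{span}(f,Jf)$. By (5), $\iota_i\bar f$ lies in the span of the $f_j$, and $\iota_i(e-\bar f)$ is orthogonal to that span. So a communication produces $\iota_i\bar f$.

Now consider a residual $\iota_ir\ne0$. Its maximal absolute value on $\mathcal X_i$ is $\|U^{1/2}r\|$, attained only at $\pm\iota_iUr/\|U^{1/2}r\|$. On $\mathcal X_j$ with $j\ne i$, the maximum is
$$|H_{ij}|\,\|U^{1/2}Jr\|\le\sqrt{2D/d}\,\|U^{1/2}r\|<\|U^{1/2}r\|.$$
The greedy update is therefore unique and subtracts $\eta\,\iota_iUr$. ∎

**Proof of Theorem 9.** We choose, in this order and depending only on $\eta$, small numbers $\delta,\epsilon>0$ and large integers $W,M$. Put
$$R=\lceil8^{1/\theta}\rceil,\qquad\Lambda=\lceil M^{1/\theta}\rceil,\qquad t_k=\Lambda^k,\qquad\tau_k=W^2Rt_{k-1}.$$
Then $8\le R^\theta\le9$. For large $M$ we have $1/\Lambda\le\delta\le\eta$ and $\tau_k\le t_k$. The constants below never depend on $\theta$, $k$ or $M$.

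*The instance.* Let $V=\operatorname{span}(e_+,e_-)\oplus V_0$, where $e_+\perp e_-$ and $\|e_\pm\|^2=\frac12$. Put $e=e_++e_-$, $Je_\pm=\pm e_\pm$ and $Ue_\pm=e_\pm$. The space $V_0$ has an orthonormal basis $\mathbf a_k,\mathbf b_k$ ($k\ge1$), and *level $k$* is $\operatorname{span}(\mathbf a_k,\mathbf b_k)$. With $\epsilon'=\sqrt{1-\epsilon^2}$, define
$$\mathbf p_k=\epsilon'\mathbf a_k+\epsilon\mathbf b_k,\qquad\mathbf n_k=\epsilon'\mathbf b_k+\epsilon\mathbf a_{k+1}.$$
Let $P$ be the projection onto the closed span of the $\mathbf n_k$. Set
$$J=I-2P\ \text{ on }V_0,\qquad\eta U=t_k^{-1}\big(I-(1-R^{-1})\mathbf p_k\mathbf p_k^T\big)\ \text{ on level }k.$$

Let $U_0$ be multiplication by $1/(\eta t_k)$ on level $k$, so that $U_0/R\preceq U\preceq U_0$ on $V_0$. The operator $J$ fixes $\mathbf a_1$ and preserves each $\operatorname{span}(\mathbf b_k,\mathbf a_{k+1})$. Hence $JU_0J\preceq\Lambda U_0$, and $JUJ\preceq\Lambda RU$. We apply Lemma 8 with $r^0=\delta\mathbf a_1$ and $d\le4\Lambda R\le(128M)^{1/\theta}$.

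Without communication, $r^t$ stays in level 1 and $\|r^t\|\le(1-1/(\Lambda R))^t$. This proves (a).

For (b), write $r^t=u_+e_++u_-e_-+z^t$ with $z^t\in V_0$, and put $\zeta_t=\|z^t\|^2$. Monotonicity of the error and Lemma 3 give
$$|u_\pm|\le\sqrt2\,\delta,\qquad\zeta_t\le\delta^2,\qquad\zeta_t\le2t^{-\theta}/\eta\quad(t\ge1).\tag{6}$$
Steps 1 and 2 prove by induction on $t$ that
$$\|Pz^t\|\le\delta\|z^t\|.\tag{7}$$
This holds at $t=0$, since $P\mathbf a_1=0$.

*Step 1: one communication.* Suppose (7) holds up to a round $t\in S$. Put $z_-=Pz^t$, $z_+=z^t-z_-$ and $\Gamma_\pm=2\|z_\pm\|^2$. The projection acts separately in the two eigenspaces of $J$, and gives
$$\bar z_\pm=A_\pm z_\pm,\qquad A_\pm=\frac{1-u_\pm}{(1-u_\pm)^2+\Gamma_\pm},\qquad\bar u_\pm=\frac{\Gamma_\pm}{(1-u_\pm)^2+\Gamma_\pm}.$$
At the first communication, $u_\pm=0$. Otherwise, let $s$ be the previous communication round. Then
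$$u_\pm=(1+O(\delta))(1-\eta)^{t-s}\Gamma_\pm(s),\qquad\zeta_t\ge(1-O(\delta))(1-\delta)^{2(t-s)}\zeta_s .$$
Take $\delta$ so small that $(1-\delta)^2\ge1-\eta$. Using (7) at $s$ and at $t$, we obtain
$$0\le u_+\le(2-2\eta+O(\delta))\zeta_t,\qquad\Gamma_+=(2-O(\delta))\zeta_t,\qquad u_-,\Gamma_-=O(\delta)\zeta_t .$$
Now $1-A_\pm=(1+O(\delta))\big(\Gamma_\pm-u_\pm(1-u_\pm)\big)$. So $(1-A_+)/\zeta_t$ lies in $[2\eta-O(\delta),\,2+O(\delta)]$, while $|1-A_-|=O(\delta)\zeta_t$.

Put $\mu_t=A_-/A_+-1$. Then $\mu_t=1-A_++O(\delta)\zeta_t$ and $\|\bar z^t\|^2/\zeta_t=1-2\mu_t+O(\delta)\zeta_t$. Fixing $\delta$ small in terms of $\eta$, we conclude that
$$\begin{gathered}\bar z^t=A_+(I+\mu_tP)z^t,\qquad\eta\zeta_t\le\mu_t\le3\zeta_t,\\A_+\ge(1+\mu_t)^{-2},\qquad\|\bar z^t\|^2\le(1+\mu_t)^{-3/2}\zeta_t,\qquad\|\bar z^t-z^t\|\le3\zeta_t^{3/2}.\end{gathered}\tag{8}$$

For $t\notin S$ put $\mu_t=0$ and $A_+=1$. Let $\Phi(s,t)=\prod_{s\le j<t}(1+\mu_j)$. By (8), $\zeta_j\le\zeta_s\Phi(s,j)^{-3/2}$, so each communication raises $\Phi^{3/2}$ by at most $6\zeta_s$. By (6), as long as (7) holds before round $t$,
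$$\Phi(s,t)\le C(t/s)^{2\theta/3},\qquad\prod_{s\le j<t}A_+(j)\ge\kappa(s/t)^{4\theta/3}\qquad(1\le s\le t).\tag{9}$$

*Step 2: condition (7) persists.* Assume (7) before round $t$. The matrices $P$ and $I-\eta U$ have nonnegative entries in the basis $\mathbf a_k,\mathbf b_k$. So all coordinates of $z$ are nonnegative up to round $t$. Write $p_k=\langle z,\mathbf p_k\rangle$ and $b_k=\langle z,\mathbf b_k\rangle$, with bars for the values after communication. Then
$$p_k(s+1)=\Big(1-\frac1{Rt_k}\Big)\bar p_k(s),\qquad b_k(s+1)=\Big(1-\frac1{t_k}\Big)\bar b_k(s)+\frac{\epsilon(1-R^{-1})}{t_k}\bar p_k(s).\tag{10}$$
The inequalities of this step are homogeneous in $z$, so here we drop the scalar factors $A_+$. Then $\bar p_k\ge p_k$. The constants in this step do not depend on $\epsilon$.

Let $Q_k$ project onto the span of $\mathbf b_k$ and all levels above $k$. It commutes with $P$, and $Q_kz^0=0$. By (10),
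$$\|Q_kz^{s+1}\|\le(1+\mu_s)\|Q_kz^s\|+\epsilon\bar p_k(s)/t_k .$$
For $s<t\le t_k$ we have $\bar p_k(s)\le2p_k(t)$. Hence (9) gives
$$b_k(t)\le\|Q_kz^t\|\le\frac{C\epsilon\,p_k(t)}{t_k}\sum_{s=1}^t(t/s)^{2/3}\le C\epsilon\,p_k(t)\qquad(t\le t_k).\tag{11}$$

For $t>t_k$, put $\sigma=p_k+p_{k+1}$. Since $\bar b_k\le(1+\mu)b_k+\mu\epsilon p_{k+1}$, equation (10) gives
$$b_k(s+1)\le(1-t_k^{-1})(1+\mu_s)b_k(s)+\epsilon(t_k^{-1}+\mu_s)\bar\sigma(s).$$
Let $t_k\le s<t$ and $x=(t-s)/t_k$. Then $\Phi(s,t)\le C(1+x)$ by (9), and $\bar\sigma(s)\le e^{x/4}\sigma(t)$ because $R\ge8$. Unrolling from $t_k$ and using (11) there,
$$b_k(t)\le C\epsilon\,\sigma(t)\Big(1+\sum_{s=t_k}^{t-1}(t_k^{-1}+\mu_s)e^{-(t-s)/(2t_k)}\Big)\le C\epsilon\,\sigma(t).$$
The last inequality holds because, by (9), the $\mu_s$ sum to at most $C$ over any $t_k$ consecutive rounds after $t_k$.

In both cases $0\le\langle z^t,\mathbf n_k\rangle\le C\epsilon(p_k+p_{k+1})$. The $\mathbf p_k$ are orthonormal, so $\|Pz^t\|\le C\epsilon\|z^t\|$. For small $\epsilon$ this closes the induction. Thus (8)–(11) hold at all times.

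*Step 3: an error in level $k$ becomes significant.* Put $\nu=1/144$ and $y_k(t)=t^\theta p_k(t)^2$. We claim that
$$y_k(t_k)\ge\tfrac14\min\big\{\nu,\ y_k(\tau_k)(t_k/\tau_k)^{\theta/2}\big\}.\tag{12}$$

Let $z_{<k}$ be the part of $z$ in the levels below $k$. Each greedy step multiplies its norm by at most $1-1/(Rt_{k-1})$. For $k\ge2$ and $t\ge\tau_k$, take $s=t-WRt_{k-1}\ge(1-1/W)t$. By (6) and (8),
$$\|z^t_{<k}\|\le e^{-W}\|z^s\|+Ct^{-3\theta/2}\big(c(t)-c(s)\big)\le Ct^{-\theta/2}\big(e^{-W}+W^{-1}+M^{-1}\big).$$
For large $W$ and $M$ this is at most $\sqrt\nu\,t^{-\theta/2}$. For $k=1$ there is no such part. Together with (11) and $\langle z,\mathbf a_k\rangle\le p_k/\epsilon'$, we obtain, for small $\epsilon$,
$$\zeta_t\le(2y_k(t)+\nu)\,t^{-\theta}\qquad(\tau_k\le t\le t_k).$$

Let $s$ be the last round in $[\tau_k,t_k]$ with $y_k(s)\ge\nu$, or $s=\tau_k$ if there is none. If the $n$-th communication occurs at a round $j\in(s,t_k)$, then $\zeta_j\le3\nu j^{-\theta}\le6\nu/n$. By (8), $A_+(j)^2\ge e^{-12\zeta_j}\ge e^{-1/(2n)}$. The product of these factors is at least
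$$(c(s)/c(t_k))^{1/2}\ge2^{-1/2}(s/t_k)^{\theta/2}.$$
A communication at $s$ itself multiplies $p_k^2$ by at least $\frac12$. All the greedy steps together multiply it by at least $1-2/R\ge\frac34$. Hence $y_k(t_k)\ge\frac14y_k(s)(t_k/s)^{\theta/2}$, which proves (12).

*Step 4: the error reaches level $k+1$.* Suppose $y_k(t_k)\ge\nu/4$. Since $(\tau_{k+1}/t_k)^\theta\le9W^2$, (9) bounds from below the product of the $A_+$ over any subinterval of $[t_k,\tau_{k+1}]$. The first recursion in (10) then gives $p_k(t)\ge\kappa t_k^{-\theta/2}$ on $[t_k,Rt_k]$. Summing the second over the last $t_k$ rounds gives $b_k(t)\ge\kappa t_k^{-\theta/2}$ on $[2t_k,Rt_k]$.

The interval $[2t_k,Rt_k)$ contains at least $6t_k^\theta-1\ge t_k^\theta$ communications. At each of them $\mu_t\ge\eta p_k(t)^2$, so
$$\bar p_{k+1}\ge A_+\big(p_{k+1}+\mu_t\,\epsilon\epsilon'^2b_k\big)\ge A_+\big(p_{k+1}+\kappa t_k^{-3\theta/2}\big).$$
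Each such contribution loses at most a constant factor before round $\tau_{k+1}\le t_{k+1}$. Therefore $y_{k+1}(\tau_{k+1})\ge\kappa_0$, where $\kappa_0>0$ does not depend on $M$. By (9), (10) and $p_1(0)=\delta\epsilon'$, we may also assume $y_1(\tau_1)\ge\kappa_0$.

*Conclusion.* Choose $M$ with $\kappa_0\sqrt{M/(9W^2)}\ge\nu$. Since $(t_k/\tau_k)^\theta\ge M/(9W^2)$, Steps 3 and 4 give $y_k(t_k)\ge\nu/4$ for every $k$. For $t_{k-1}\le t\le t_k$, monotonicity of the error yields
$$\|r^t\|^2\ge p_k(t_k)^2\ge\frac\nu4(\Lambda t)^{-\theta}\ge\frac{\nu}{8M}\,t^{-\theta}.\qquad∎$$

**Proof of Theorem 10.** Lemma 3 covers $\theta=1$, so let $\theta<1$. Then $s_n\sim n^{1/\theta}$, $L_n\sim s_n/(\theta n)\to\infty$ and $\boldsymbol r^t\to0$. Put $\lambda=(16d)^\theta$. For a large index $m$, define
$$h=\lceil(\lambda-1)m\rceil,\qquad m'=m+2h,\qquad\Delta=E_m-E_{m'}.$$
Then $h/m'\ge(\lambda-1)/(2\lambda)\ge\theta/4$. For large $m$ we also have $s_{m+h}\ge ds_m$ and $16\le s_{m'}/s_m\le(16d)^2$.

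*A good round.* As in Jones's convergence argument [15], we test against a residual whose greedy step is small. Choose $n\in(m+h,m']$ with $\Delta_n\le\Delta/h$. Choose $t\in[s_{n-1},s_n)$ minimizing $\varrho_t$, and put $\boldsymbol g=\bar{\boldsymbol r}^t$. The greedy step of any round $j$ has inner product at most $\eta\varrho_t\varrho_j$ with $\boldsymbol g$ in absolute value. Hence
$$\varrho_t^2\le\frac{\Delta_n}{\eta L_n}\le\frac{8\Delta}{\eta s_n},\qquad\|\boldsymbol g-\boldsymbol r^{s_n}\|^2\le2\langle\boldsymbol g,\boldsymbol g-\boldsymbol r^{s_n}\rangle\le2\Delta_n.\tag{13}$$

*The communications.* Write $[\boldsymbol u,\boldsymbol v]$ for the matrix $(\langle u_i,v_j\rangle)$ and $|\cdot|$ for the Frobenius norm. Cauchy–Schwarz for the trace gives $|[\boldsymbol u,\boldsymbol v]|^2\le|[\boldsymbol u,\boldsymbol u]|\,|[\boldsymbol v,\boldsymbol v]|$.

Let $\boldsymbol w_l=\boldsymbol r^{s_l}-\bar{\boldsymbol r}^{s_l}=(A_{s_l}-I)\boldsymbol f^{s_l}$, so that $\|\boldsymbol w_l\|^2\le\Delta_l$. The Gram matrix of $\boldsymbol f^{s_l}$ tends to $I$. For large $l$, therefore, $|A_{s_l}-I|\le2\sqrt{\Delta_l}$ and $|[\boldsymbol w_l,\boldsymbol f^{s_l}]|\le2\sqrt{\Delta_l}$. By orthogonality of the projection,
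$$[\boldsymbol r^{s_l},\boldsymbol r^{s_l}]=[\boldsymbol r^{s_l},\boldsymbol f^*]-[\boldsymbol w_l,\boldsymbol f^{s_l}].$$
Lemma 4(a) then gives $|[\boldsymbol r^{s_l},\boldsymbol r^{s_l}]|\le3\sqrt{\Delta_l}$ for large $l$. Using (13), for large $m$ and $l>m$,
$$|[\boldsymbol g,\boldsymbol f^{s_l}]|\le B\sqrt d\,\varrho_t+\|\boldsymbol g-\boldsymbol r^{s_n}\|\,\|\boldsymbol r^{s_l}\|+|[\boldsymbol r^{s_n},\boldsymbol r^{s_l}]|\le\sqrt{\Delta_n}+3(\Delta_n\Delta_l)^{1/4}.$$
Thus $|\langle\boldsymbol g,\boldsymbol w_l\rangle|\le8(\Delta_l+\Delta_n)$. The sum over $m<l\le m'$ is at most $24\Delta$.

*A contracting potential.* Put $N_m=B\sqrt d+N(\bar{\boldsymbol f}^{s_m})$, which bounds $N(\bar{\boldsymbol r}^{s_m})$, and put $V_m=N_m^2/(\eta s_m)$. Expand $\boldsymbol g$ as $\bar{\boldsymbol r}^{s_m}$ minus the intervening greedy steps and displacements $\boldsymbol w_l$. Pair this expansion with $\boldsymbol g$. By (13) and $s_n\ge ds_m$,
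$$E_{m'}\le\|\boldsymbol g\|^2\le\varrho_t\sqrt d\,N_m+\varrho_t\sqrt{\eta s_n\Delta}+24\Delta\le\sqrt{8\Delta V_m}+27\Delta.$$
Hence $E_m\le V_m+30\Delta$.

A greedy step raises $N$ by at most $\eta\varrho_j$. By Lemma 4(b,c), for large $m$ the communications in this window together multiply it by at most 2. Therefore $N_{m'}\le2(N_m+\sqrt{\eta s_{m'}\Delta})$, and $V_{m'}\le V_m/2+8\Delta$. For $\Psi_m=V_m+9E_m$ we obtain
$$\Psi_m-\Psi_{m'}\ge V_m/2+\Delta\ge\Psi_m/270 .$$
Each window multiplies the time by at most $(16d)^2$. Iterating gives $\|\boldsymbol r^t\|^2=O(t^{-1/(540\ln(16d))})$. ∎

**Proof of Theorem 11.** Let $m=c'L\le T/2$. All gaps equal $L$, so $\max_n\xi_n\to0$. By Lemma 4(c), $\sum_n\xi_n\le C\ln T/\sqrt{\ln L}$. By Lemma 4(b), all communications together multiply $N$ by at most $T^{o(1)}$.

A greedy step adds at most $C\varrho_j$ to $N$. For $n\le c'$, Cauchy–Schwarz and Lemma 3 give
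$$\sum_{nL\le j<2nL}\varrho_j\le\sqrt{nLE_n/\eta}\le C\sqrt L,$$
and the sum over $j<L$ is also at most $C\sqrt L$. Summing over $n=1,2,4,\dots$ shows that $\|\bar f_i^m\|_1\le T^{o(1)}$. Moreover, $\|\bar r_i^m\|^2\le B^2/c'$, and $c'\ge c/(4L)$ for large $T$.

After round $m$ the learners are independent. Lemma 5 with $P=1$ gives
$$\|r_i^T\|\le T^{-\alpha'+o(1)}c^{-(1/2-\alpha')}$$
for every $\alpha'\in(\frac16,\alpha)$. Letting $\alpha'$ tend to $\alpha$ proves the upper bound.

The lower bound follows from Proposition 6, because at most $c$ communications contribute at most $\sum_{n\le c}n^{-2\alpha}\le Cc^{1-2\alpha}$ to its sum. ∎
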